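\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,framed}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{The Price of Local Backoff: Order-Tight Bounds on Age of Information in Large CSMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close Carrier Sense Multiple Access (CSMA) can come to the centralized optimum of weighted Age of Information (AoI) when both collisions and backoff time are counted. We use the single-hop model of Fresh-CSMA, in which links are reliable and an update lasts $M$ minislots. We consider all \emph{local rules}, in which the law of a source's timer depends only on its own weight and on the number of frames since its last delivery. Suppose that the network size, measured by the sum of the square roots of the weights, is known only within a factor $R$, where $2\le R\le e^M$. For sufficiently large networks with bounded integer weights, we prove that the best local rule has worst-case AoI ratio $1+\Theta((\ln R/M)^{2/3})$, with absolute constants. For equal weights, the upper bound holds at every size and is attained by an explicit protocol that becomes collision-free in polynomial expected time. For unequal weights, it is attained by a randomly perturbed version, for which we prove no bound on the convergence time. We also show that the minislot version of Fresh-CSMA almost surely delivers only finitely many updates, whatever its parameters.
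\end{abstract}

\section{Introduction}
A monitor that tracks many sources over one wireless channel needs recent information from each of them. Age of Information (AoI) measures this by the time since the newest delivered update was generated \cite{kaul}. Centralized scheduling for AoI is well developed. In \cite{kadota}, the authors give a lower bound on weighted AoI and constant-factor policies. In \cite{whittle,jiang}, the authors study the asymptotic optimality of index and threshold policies.

Distributed access costs more. With $N$ symmetric sources, the age-based ALOHA schemes in \cite{yavascan,chen} have average age about $1.417N$ and $eN/2$, against $N/2$ for round robin. Carrier sensing can narrow this gap. In \cite{csma}, the authors optimize backoff rates in an idealized CSMA model. In \cite{hou}, the authors derive AoI approximations for age-threshold CSMA.

Our starting point is the Fresh-CSMA protocol of Tripathi, Jones and Modiano \cite{fresh}. Each source draws its timer from its own weight and age, and needs nothing else. With continuous timers of negligible length, they prove that the protocol is within a factor of two of optimal. They then introduce a model with minislots, bound tie probabilities and backoff time in a single frame, and observe a tradeoff between the two. They give no AoI guarantee in that model. This leaves open how much a protocol with so little information must lose.

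The closest designs to ours are collision-free schemes. In \cite{dester,sata}, a source transmits with certainty when its age equals a threshold $\Gamma\ge N$. Ages become distinct, so collisions stop, and the average age is $(\Gamma+1)/2$. This is optimal when $N$ is known exactly, but loses a factor of about $R$ when $N$ is known within a factor $R$. In \cite{fang}, the authors adapt the schedule length, using stations that remember past channel outcomes.

In this work, we determine the order of the smallest possible loss. Consider timer rules that use only the source's weight and its age in frames. Let an update last $M$ minislots, and let the network be large, with its size known within a factor $R\in[2,e^M]$. We show that the best worst-case ratio to the centralized optimum is
\[
1+\Theta\big((\ln R/M)^{2/3}\big).
\]
For comparison, classical random backoff loses a fraction of about $\sqrt{2/M}$ of the throughput, even when it is tuned to a known $N$ \cite{bianchi}. To our knowledge, neither our upper nor our lower bound was known.

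We borrow three ideas. The use of distinct ages, and random access for overdue sources, come from \cite{dester,sata}. Letting the longest-waiting contender win is the principle of Robin Hood hashing \cite{celis}. For unequal weights we use stochastic stability \cite{young}, in the radius--coradius form of \cite{ellison}. Stochastic stability was used for distributed optimization in \cite{marden,rama}, by agents that keep an auxiliary state.

Section~\ref{sec:model} gives the model and the main theorem. In Section~\ref{sec:lower}, we show that Fresh-CSMA with minislots eventually stops delivering, and prove the lower bound. In Section~\ref{sec:ladder}, we design Ladder-CSMA for equal weights. In Section~\ref{sec:weights}, we treat general weights. Section~\ref{sec:num} evaluates the equal-weight guarantee numerically.

\section{System Model}\label{sec:model}
We use the near-realistic model of \cite{fresh}. There are $N\ge2$ sources with positive integer weights $w_i$, and updates are generated at will. At the start of frame $t$, each source picks a timer $D_i(t)\in\{0,1,2,\dots\}$. Let $D(t)=\min_iD_i(t)$. The frame lasts $\ell(t)=1+D(t)/M$ time units, where $M\ge1$. If exactly one source attains the minimum, it \emph{wins} and delivers an update at the end of the frame. Otherwise the frame is lost to a collision.

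The \emph{age} of source $i$ counts frames:
\begin{equation}
A_i(t+1)=\begin{cases}1,&\text{if $i$ wins frame $t$},\\A_i(t)+1,&\text{otherwise.}\end{cases}
\end{equation}
Performance is measured in real time $\tau$. The AoI $\Delta_i(\tau)$ starts at $A_i(1)$, grows at unit rate, and drops to $1$ at each delivery. The cost is
\[
J=\E\bigg[\limsup_{T\to\infty}\frac1T\int_0^T\sum_iw_i\Delta_i(\tau)\,d\tau\bigg].
\]

Let $J^*$ be the optimal cost of a centralized scheduler with no backoff time. We call $S=\sum_i\sqrt{w_i}$ the \emph{size} of the network. As in \cite{kadota},
\begin{equation}\label{eq:opt}
J^*\ge\frac{S^2}{2}+\sum_iw_i .
\end{equation}
Indeed, $n_i$ deliveries in $[0,T]$ give $\int_0^T(\Delta_i-1)\ge T^2/(2n_i+2)$. Since $\sum_in_i\le T$, the Cauchy--Schwarz inequality gives \eqref{eq:opt}. For unit weights, round robin attains equality.

A \emph{local rule} is a family of distributions $\mu_{w,a}$ on the nonnegative integers. In every frame, source $i$ draws its timer independently from $\mu_{w_i,A_i(t)}$. The rule need not be monotone or random. It has no access to identities, a global clock, or past idle times.

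Let $\mathcal N(S_0,R,W)$ be the set of networks with all $w_i\le W$ and $S_0\le S\le RS_0$. A rule may depend on $M,S_0,R,W$, but must serve this whole set. Define
\[
\rho^*=\inf_{\text{local rules}}\ \max_{\mathcal N(S_0,R,W)}\ \frac{J}{J^*}.
\]

\begin{framed}
\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $2\le R\le e^M$, $x=(\ln R)/M$, $W\ge1$, and $S_0\ge Cx^{-5/3}\sqrt W\ln(2W)$. Then, for any initial ages,
\[
1+c\,x^{2/3}\le\rho^*\le1+C\,x^{2/3}.
\]
\end{theorem}
\end{framed}
This follows from Theorems~\ref{thm:lower} and~\ref{thm:weights}.

Our upper bounds pass from frames to real time as follows. Suppose that, almost surely, frame lengths eventually lie in $[\ell_-,\ell_+]$, and the long-run per-frame average of $\sum_iw_i(A_i(t)-\frac12)$ is at most $\gamma S^2/2$, where $\gamma\ge1$. The mean of $\Delta_i-1$ over frame $t$ is eventually at most $\ell_+(A_i(t)-\frac12)$. Hence \eqref{eq:opt} gives
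\begin{equation}\label{eq:convert}
J/J^*\le\gamma\,\ell_+^2/\ell_- .
\end{equation}
To compute $\gamma$, note that a cycle ending in a win at age $X$ contributes $X^2/2$ to $\sum_t(A_i(t)-\frac12)$.

\section{Limits of Local Rules}\label{sec:lower}
\subsection{Collisions}
The minislot version of Fresh-CSMA \cite[Alg.~3]{fresh} is the local rule
\[
D_i(t)=\max\big(B+\lfloor\log_\beta Z_i(t)\rfloor,0\big),
\]
where $Z_i(t)$ is exponential with rate $\alpha^{w_iA_i(t)^2}$.

\begin{framed}
\begin{theorem}\label{thm:collapse}
For every $N\ge2$, $\alpha,\beta>1$ and integer $B$, this rule almost surely delivers only finitely many updates. In particular, $J=\infty$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
A source of age at least $j$ draws a positive timer with probability at most $\exp(-\beta^{1-B}\alpha^{j^2})$. So, from any state, sources $1$ and $2$ both draw $0$ in every future frame with probability at least
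\[
q=\prod_{j\ge1}\big(1-\exp(-\beta^{1-B}\alpha^{j^2})\big)^2>0 .
\]
By the strong Markov property, the probability of at least $n$ deliveries is at most $(1-q)^n$.
\end{IEEEproof}
The proof is unchanged if the timers use $\Delta_i$ in place of $A_i$. The collapse can take very long, so it does not conflict with the simulations in \cite{fresh}.

\subsection{Backoff Timer Overhead}
A good rule must serve a source near age $N$ in a network of size $N$. In a slightly larger network, the same source makes the same attempts at those ages, and now they must fail. The older sources therefore need smaller timers. Repeating this over the range of sizes forces long timers on the smallest network.

\begin{framed}
\begin{theorem}\label{thm:lower}
Let $2\le R\le e^M$, $x=(\ln R)/M$ and $S_0\ge25x^{-1/3}$. For every local rule there is a unit-weight network with $S_0\le N\le RS_0$ such that, from every initial state,
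\[
J/J^*>1+2\cdot10^{-6}\,x^{2/3}.
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Put $\delta=4\cdot10^{-6}x^{2/3}$ and $u=20\sqrt\delta=x^{1/3}/25$. Suppose that each $N$ in the range has an initial state with $J\le(1+\delta/2)J^*$. Then $J-N\le(1+\delta)N^2/2$.

\textbf{Step 1: A stationary regime.} The age vector is a Markov chain on a countable set. We claim that it almost surely enters a positive recurrent class with finite mean frame length. Otherwise, for every $b$, the frames with all ages at most $b$ and length at most $2b$ take a vanishing share of real time. In every other frame the mean of $\sum_i\Delta_i$ is at least $b$, so the cost would be infinite.

Fix such a class with cost at most $J$, and consider it in stationarity. All ages are distinct, because every source has won and there is at most one win per frame. Let $s$ be the probability of a win and $\bar\ell=1+\E D/M$. Given a win, let $X$ be the winner's age and let $Y\ge X$ be the real time since its previous delivery. The cycles of each source partition time, so the ergodic theorem gives
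\[
s\,\E X=N,\qquad s\,\E Y=N\bar\ell .
\]
The time average of $\sum_i(\Delta_i-1)$ is $s\,\E Y^2/(2\bar\ell)$. Therefore
\[
\bar\ell\cdot\frac1s\cdot\frac{\E Y^2}{(\E Y)^2}\le1+\delta .
\]
Each factor is at least one. We obtain $\E D\le\delta M$, $s\ge1-\delta$, $\operatorname{Var}Y\le\delta(\E Y)^2$, and $N\le\E X\le\E Y\le(1+\delta)N$. Thus
\begin{align*}
\E|X-N|&\le\E(Y-X)+\E|Y-\E Y|+(\E Y-N)\\
&\le2\sqrt\delta N .
\end{align*}
Call a frame \emph{regular} if it has a winner and $|X-N|\le uN$. By Markov's inequality, a frame fails to be regular with probability at most $\delta+1/10\le1/8$.

\textbf{Step 2: The median timer decreases.} Let $d_N$ be the least integer with $\PP(D\le d_N)\ge1/2$ in network $N$. We claim that
\begin{equation}\label{eq:median}
(1-u)N'>(1+u)N\quad\Longrightarrow\quad d_{N'}<d_N .
\end{equation}
Let $b=\lfloor(1+u)N\rfloor$. In either network, draw $\xi_a\sim\mu_{1,a}$ for $a=1,\dots,b$, independently of each other and of the state. The source of age $a$, if there is one, uses $\xi_a$ as its timer. The event $E=\{\min_a\xi_a\le d_N\}$ has the same probability in both networks. In network $N$, it holds in every regular frame with $D\le d_N$. Hence $\PP(E)\ge3/8$.

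Now consider network $N'$. Each age $a\le b$ is occupied with probability $s\,\PP(X\ge a)\ge7/8$. On $E$, let $a^*$ be the least $a$ with $\xi_a\le d_N$. The $\xi_a$ are independent of the state, so
\[
\PP(E,\ a^*\text{ is vacant})\le\PP(E)/8 .
\]
Let $F$ be the event that no source older than $b$ has a timer below $d_N$. It is independent of $E$. If $E$ and $F$ hold and $a^*$ is occupied, then no source older than $b$ wins, and the frame is not regular. Therefore
\[
\PP(E)\PP(F)\le1/8+\PP(E)/8 ,
\]
which gives $\PP(F)\le1/3+1/8<1/2$. Outside $F$ we have $D<d_N$. This proves \eqref{eq:median}.

\textbf{Step 3: Counting sizes.} Let $N_0=\lceil S_0\rceil$ and $N_{j+1}=\lceil(1+3u)N_j\rceil$. Consecutive terms satisfy the hypothesis of \eqref{eq:median}. Since $uS_0\ge1$, we have $N_j\le e^{4u(j+1)}S_0$. Hence
\[
d_{N_0}\ge\frac{\ln R}{4u}-2\ge\frac{\ln R}{8u}.
\]
In network $N_0$ we also have $\delta M\ge\E D\ge d_{N_0}/2$. Together these give $\delta^{3/2}\ge x/320$, which contradicts the choice of $\delta$.
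\end{IEEEproof}
Taking $R=e^M$ shows that no single local rule is within a factor $1+2\cdot10^{-6}$ of optimal for all $N$, however short the minislots are.

\section{Distributed Scheduling Design}\label{sec:ladder}
\subsection{Ladders}
A \emph{ladder} is a sequence of positive integers $P_0,\dots,P_K$ with $P_{j+1}\ge P_j+2$. We call the ages $P_j$ \emph{deadlines}, and the ages $P_j+1$ with $j<K$ \emph{entries}. Both are \emph{rungs}.

A group of sources with distinct ages \emph{follows the ladder} if the following holds for each $j<K$. Whenever all ages are at most $P_{j+1}$ and some source has age $P_j$, $P_j+1$ or $P_{j+1}$, the oldest such source wins.

A source that loses at a deadline is at the entry one frame later, and so the next source also loses at that deadline. This chain continues until a vacant age arrives. The pair of rungs therefore tests whether there are more than $P_j$ sources.

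For a group of $n\le P_K$ sources, let $k$ be the least index with $n\le P_k$. Call the group \emph{settled} if no age exceeds $P_k$ and, when $k\ge1$, all the ages $1,\dots,P_{k-1}$ are occupied.

\begin{framed}
\begin{lemma}\label{lem:settle}
A group of $n$ sources with distinct ages at most $P_K$ that follows the ladder is settled within $n\sum_jP_j$ frames, and stays settled. If $k\ge1$, then after $P_k$ more frames every frame is won at age $P_{k-1}+1$ or $P_k$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Suppose all ages are at most $P_{j+1}$. This remains true, since a source of age $P_{j+1}$ wins. Call a source \emph{old} if its age exceeds $P_j$, and let $m$ be the number of old sources. We make two observations.

(a) The number $m$ never increases, because a source of age $P_j$ loses only when an old source wins.

(b) If an old source wins and $m$ does not decrease, then some source had age $P_j$ in that frame. It moves to the entry, so the next frame is won at age $P_j+1$ or $P_{j+1}$.

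Suppose $m\ge1$ stays constant for $P_{j+1}$ frames. An old source wins in one of the first $P_{j+1}-P_j$ of them, say in frame $t$. By (b), age $P_j$ is occupied in frames $t,\dots,t+P_j-1$. So the ages $1,\dots,P_j$ are all occupied in frame $t$, and $m=n-P_j$.

Distinct ages always give $m\ge(n-P_j)^+$. Hence $m$ reaches this value within $nP_{j+1}$ frames and keeps it. Applying this for $j=K-1,\dots,\max(k-1,0)$ proves the first claim. The second follows from (b) with $j=k-1$.
\end{IEEEproof}

\subsection{Ladder-CSMA}
Let all weights be one, and let $2\le N_{\min}\le N\le N_{\max}$. Fix $\eta\in(0,1]$ and set
\[
P_0=N_{\min}-1,\qquad P_{j+1}=P_j+1+\max(1,\lfloor\eta P_j\rfloor).
\]
Let $K$ be the least index with $P_K\ge N_{\max}$. Then $P_{j+1}>(1+\eta)P_j$ and $P_K\le2N_{\max}$. A source older than $P_K$ is a \emph{straggler}.

\begin{algorithm}
\DontPrintSemicolon
In each frame, a source of age $a$ sets its timer to:\;
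\quad $0$, if $a=P_K$\;
\quad $2(K-j)+1$, if $a=P_j$ with $j<K$\;
\quad $2(K-j)$, if $a=P_j+1$ with $j<K$\;
\quad $1$ with probability $1/P_K$, if $a>P_K$\;
\quad $2K+2$, in every other case\;
\caption{Ladder-CSMA}\label{alg:ladder}
\end{algorithm}

\begin{framed}
\begin{theorem}\label{thm:ladder}
For unit weights, every $N\in[N_{\min},N_{\max}]$ and every initial state, Ladder-CSMA satisfies
\[
\frac J{J^*}\le\Big(1+\frac{2K}M\Big)\Big(1+\frac2M\Big)\Big(1+\frac{\eta^2}4\Big).
\]
After an expected $O(N_{\max}^2(\ln N_{\max}+1/\eta))$ frames, no collision ever occurs.
\end{theorem}
\end{framed}
\begin{IEEEproof}
After $P_K$ frames, every non-straggler has won, so the non-stragglers have distinct ages. From then on a source of age $P_K$ always wins, and no new straggler appears.

Consider a block of $P_K$ frames that starts with $j\ge1$ stragglers. At most $N-j<P_K$ of its frames have a source of age $P_K$. In the first other frame, a straggler wins with probability
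\[
\frac j{P_K}\Big(1-\frac1{P_K}\Big)^{j-1}\ge\frac j{eP_K}.
\]
So all stragglers are gone after an expected $O(P_K^2\ln N)$ frames. The sources then follow the ladder. Since $\sum_jP_j=O(P_K/\eta)$, Lemma~\ref{lem:settle} gives the time bound.

Eventually every frame is won at age $a=P_{k-1}+1$ or $b=P_k$, where $a\le N\le b$. The mean winning age is $N$, so its mean square is $N^2+(N-a)(b-N)$. The last term is zero if $b-a=1$. Otherwise $b-a\le\eta N$, and it is at most $\eta^2N^2/4$. The two winning timers are at most $2K$ and differ by at most $2$. The bound now follows from \eqref{eq:convert}.
\end{IEEEproof}

Let $R=N_{\max}/N_{\min}\in[2,e^M]$. Then $K=O(\ln R/\eta)$, and the loss is $O(x/\eta+\eta^2)$. The choice $\eta=x^{1/3}$ gives $O(x^{2/3})$, matching Theorem~\ref{thm:lower}. The rung spacing $\eta$ costs only $\eta^2$ because no frame is wasted.

\section{Going Beyond Equal Weights}\label{sec:weights}
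Sources with different weights need different ladders, and two of them can reach corresponding rungs in the same frame. Separate timer values for each weight would multiply the overhead by the number of weights. We instead divide the frames into $g$ interleaved lanes, and use rare deviations to make the network select a good schedule.

\subsection{The Protocol}
Fix $0<\eta\le1/10$. Let $v_i$ be the least integer power of $1+\eta$ that is at least $\sqrt{w_i}$. We call it the \emph{class} of source $i$. There are at most $Q=1+\lceil\ln W/(2\ln(1+\eta))\rceil$ classes. Set
\[
g=\Big\lceil\frac Q{\eta^2}\Big\rceil,\quad K=\Big\lceil\frac{\ln(4R)}{\ln(1+\eta)}\Big\rceil,\quad h_j=\frac{S_0}2(1+\eta)^j .
\]
Class $v$ uses the ladder $P_j=\lceil h_j/(gv)\rceil$, $0\le j\le K$. We omit $v$ from this notation. The $L_j=P_{j+1}-P_j-2$ integers strictly between $P_j+1$ and $P_{j+1}$ are the \emph{probes of level $j$}.

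We describe the rule by priorities in $\{0,\dots,3K+3\}$. The timer is $3K+3$ minus the priority, so a unique highest priority wins. Priority $0$ never wins, since $N\ge2$.

\begin{algorithm}
\DontPrintSemicolon
In each frame, a source of age $a$ acts as follows.\;
If $a>gP_K$, it is a straggler and picks a uniform priority.\;
Otherwise its nominal priority $p$ and its cost $\kappa$ are:\;
\quad $p=3j+2$, $\kappa=1$, if $a/g=P_j$\;
\quad $p=3j+3$, $\kappa=1$, if $a/g=P_j+1$\;
\quad $p=3j+1$, $\kappa=\eta^{j+1}/L_j$, if $a/g$ is a probe of level $j$\;
\quad $p=0$, in every other case\;
If $p>0$, then with probability $\varepsilon^\kappa$ it \emph{deviates} to a uniform priority in $\{0,\dots,p-1\}$. Otherwise it uses $p$.\;
\caption{Weighted Ladder-CSMA}\label{alg:weights}
\end{algorithm}

\begin{framed}
\begin{theorem}\label{thm:weights}
Let $R\ge2$, $0<\eta\le1/10$ and $S_0\ge25g\sqrt W/\eta^2$. For all sufficiently small $\varepsilon>0$, Algorithm~\ref{alg:weights} satisfies
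\[
\frac J{J^*}\le\Big(1+\frac{3K+3}M\Big)^2(1+31\eta^2)
\]
on every network in $\mathcal N(S_0,R,W)$, from every initial state.
\end{theorem}
\end{framed}

The idea is that a straggler can restart the whole network, so the schedules that last longest are those in which it is hardest to become one. A source on its way to becoming a straggler passes a probe for free whenever a late source blocks it. The cost of escape thus measures the fraction of late wins to within $O(\eta)$, and hence the mean winning age to relative accuracy $O(\eta^2)$.

We fix a network and introduce notation. Let $V=\sum_iv_i\in[S,(1+\eta)S]$ and $H=(1+2\eta^2)V$. Then $h_0<H\le h_{K-1}$, so
\[
H=(1+\phi\eta)h_{k-1}
\]
for unique $k\in\{1,\dots,K-1\}$ and $\phi\in(0,1]$. The assumption on $S_0$ gives, for every class,
\begin{equation}\label{eq:round}
gv\le\eta^2h_0/10,\qquad gv(P_j+1)\le(1+\eta^2/5)h_j .
\end{equation}
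Write $z=\eta h_{k-1}/(gv)$. Then $|P_k-P_{k-1}-z|<1$ and $|L_k+2-(1+\eta)z|<1$. Consequently,
\begin{equation}\label{eq:gaps}
L_k\ge z\ge10/\eta,\qquad 0\le L_k-(P_k-P_{k-1})\le\eta z .
\end{equation}

Identify all ages above $gP_K$. After $gP_K$ frames the remaining ages are distinct, and we restrict attention to such states. They form a finite Markov chain.

A \emph{path} is a finite sequence of possible priority choices by all sources. Its cost is the sum of $\kappa$ over its deviations. A fixed path of cost $r$ has probability $\Theta(\varepsilon^r)$ as $\varepsilon\to0$. Let $r(\mathbf a)$ be the least cost of a path from state $\mathbf a$ to a state with a straggler. There are $r_0=2(K-k)+1$ rungs from $P_k$ to $P_K$. Put
\[
r^*=r_0+\eta^{k+1}(1-\phi-2\eta)\in\big(r_0-\tfrac12,\ r_0+1\big).
\]

In a state with no straggler, a \emph{lane} is the set of sources whose ages have a given residue modulo $g$. Its sources have positive priority only in every $g$th frame, and we call these the frames of the lane. Lane membership does not change until a straggler appears. The \emph{lane age} of a source is $\lceil A_i/g\rceil$. Without deviations, the lane ages in a single-class lane follow the ladder of that class.

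Let $\mathcal B$ be the set of states with no straggler in which each nonempty lane has a single class $v$ and at most $H/(gv)$ sources. Let $\mathcal G\subseteq\mathcal B$ consist of the states in which all these lanes are settled.

\subsection{Escaping from a Balanced Schedule}
\begin{lemma}\label{lem:radius}
Every $\mathbf a\in\mathcal G$ has $r(\mathbf a)\ge r^*$.
\end{lemma}
\begin{IEEEproof}
Follow a path from $\mathbf a$ to the first straggler. We consider only the lane in which it appears, using lane frames and lane ages. This lane has $n\le H/(gv)\le P_k$ sources. Initially no age exceeds $P_k$, and the number $m$ of ages above $P_{k-1}$ is $(n-P_{k-1})^+\le\phi z$.

At each of the $r_0$ rungs from $P_k$ upward, the first source that fails to win there is the oldest in the lane. It must have deviated. Any further deviation at a rung would raise the cost to $r_0+1>r^*$, so we assume there is none.

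Let source $i$ deviate at $P_k+1$ in frame $t$. Up to and including that frame, no age exceeds $P_k+1$ and exactly two rung deviations occur. In every other such frame, a source of age $P_{k-1}$ can lose only to an older winner, so $m$ does not increase. Hence $m\le\phi z+2$ after frame $t$, and this count includes $i$.

From then until some source reaches $P_{k+1}$, every source of age $P_k+1$ wins. So $i$ is the only source beyond that entry, and it must fail at all its $L_k$ probes. At each of them, either $i$ deviates or another source wins at age $P_k$ or $P_k+1$.

Such a winner in the first $P_k-P_{k-1}$ frames after $t$ was already counted in $m$, and it wins at such an age only once in those frames. By \eqref{eq:gaps}, the number of probes that need no deviation is at most
\[
\phi z+1+\eta z\le(\phi+2\eta)L_k .
\]
The path therefore costs at least $r_0+\eta^{k+1}(1-\phi-2\eta)=r^*$.
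\end{IEEEproof}

\begin{lemma}\label{lem:select}
For $0<\varepsilon<1$ the chain has a unique stationary law $\nu_\varepsilon$. If $r(\mathbf a)<r^*$, then $\nu_\varepsilon(\mathbf a)\to0$ as $\varepsilon\to0$.
\end{lemma}
\begin{IEEEproof}
Constants in this proof may depend on everything except $\varepsilon$. Let $\sigma$ be the state in which all sources are stragglers. It is reached from any state if all sources keep choosing priority $0$, so $\nu_\varepsilon$ is unique.

A straggler can match the highest priority of the other sources in every frame. This leads to $\sigma$ at no cost. By stationarity,
\begin{equation}\label{eq:flow}
\nu_\varepsilon(\mathbf a)\,\varepsilon^{r(\mathbf a)}=O(\nu_\varepsilon(\sigma)).
\end{equation}

Next we construct a path of cost zero from $\sigma$ to $\mathcal G$. Split each class into as few groups as possible of at most $\lfloor H/(gv)\rfloor$ sources. By \eqref{eq:round}, the total number of groups is at most
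\[
Q+\frac{gV}{(1-\eta^2/10)H}\le g\eta^2+\frac g{(1-\eta^2/10)(1+2\eta^2)}\le g .
\]
Give each group its own residue of frame numbers modulo $g$. Let its members win consecutive frames with that residue by choosing priority $3K+3$. Stragglers choose $0$ at all other times, and nobody deviates. This takes at most $gP_k<gP_K$ frames, so no new straggler appears, and the final state lies in $\mathcal B$. By Lemma~\ref{lem:settle}, there is a $T_0$ such that $T_0$ frames without deviations lead from any state of $\mathcal B$ into $\mathcal G$.

Now start in $\mathcal G$, and stop at the first return to $\mathcal G$ or the first straggler. Until then the state stays in $\mathcal B$. This excursion survives a block of $T_0$ frames only if the block contains a deviation. So, for a large fixed $q$, it lasts more than $qT_0$ frames with probability $O(\varepsilon^{r^*})$. There are finitely many shorter paths to a straggler, and by Lemma~\ref{lem:radius} each has probability $O(\varepsilon^{r^*})$.

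The expected time from $\mathcal G$ to a straggler is thus $\Omega(\varepsilon^{-r^*})$. The path of cost zero shows that the same holds for the expected return time to $\sigma$. Hence $\nu_\varepsilon(\sigma)=O(\varepsilon^{r^*})$, and \eqref{eq:flow} completes the proof.
\end{IEEEproof}

\subsection{Schedules That Are Hard to Escape}
The surviving schedules need not have single-class lanes. We show that they are nearly optimal in any case.

\begin{lemma}\label{lem:orbit}
Consider a periodic orbit without deviations, all of whose states have $r(\mathbf a)\ge r^*$. On this orbit, the per-frame average of $\sum_iw_i(A_i-\frac12)$ is at most $(1+30\eta^2)S^2/2$.
\end{lemma}
\begin{IEEEproof}
\textbf{Step 1: No lane age exceeds $P_k$.} A source with a larger lane age could choose priority $0$ until it becomes a straggler. This costs at most $r_0-1+\sum_{j\ge0}\eta^{j+1}<r^*$, which is impossible. In particular, every source that reaches its deadline $P_k$ wins there. Call such a frame \emph{late}.

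\textbf{Step 2: At most a fraction $\phi+5\eta$ of the frames are late.} We count time in the frames of one lane. Let source $i$ win the late frame $t$, and let $L$ be its value of $L_k$. Let $f$ be the number of late frames among $t+2,\dots,t+L+1$. They are won by other sources, since $L+1<P_k$.

We construct a path from frame $t$ on which $i$ never wins, while all other sources evolve as on the orbit through frame $t+L+1$. In the $f$ late frames, $i$ uses its nominal priority $3k+1$ and loses. In the other frames among $t,\dots,t+L+1$, it deviates. It chooses $0$ if another source wins that frame on the orbit. Otherwise it matches the highest priority of the other sources.

These choices are below its nominal priority. In frame $t$, this holds because $i$ wins on the orbit. In frame $t+1$, the others have priority at most $3k+2$. In a frame that is not late, they have priority at most $3k$.

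After frame $t+L+1$, source $i$ always chooses $0$. It becomes a straggler at a total cost of at most
\[
r_0+\eta^{k+1}\Big(1-\frac fL\Big)+\sum_{j>k}\eta^{j+1}\le r_0+\eta^{k+1}\Big(1-\frac fL+2\eta\Big).
\]
This is at least $r^*$, so $f\le(\phi+4\eta)L$. By \eqref{eq:gaps}, the block $t,\dots,t+L+1$ contains at most $f+2\le(\phi+5\eta)L$ late frames. Covering the late frames of each lane greedily by disjoint blocks of this kind proves the claim.

\textbf{Step 3: Little is lost to early wins and collisions.} Let $h=h_{k-1}$. Put $y_t=v_iA_i(t)$ if source $i$ wins frame $t$, and $y_t=0$ if nobody wins. Write $\langle\cdot\rangle$ for the average over all frames. Over one period, the winning ages of each source add up to the period. Hence $\langle y\rangle=V$.

If $i$ wins at a probe of level $k-1$, let $e_t=v_i(A_i(t)-gP_{k-1})$. Otherwise let $e_t=0$. By Step 1 and \eqref{eq:round},
\[
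y_t\le\hat y_t:=(1+\eta^2/5)\,h\,(1+\eta\mathbf 1\{t\text{ is late}\})+e_t .
\]

When a source wins at such a probe, no other source in its lane is beyond its own deadline $P_{k-1}$, since that source would have at least the same priority. So the stretches of lane frames that these winners spend beyond $P_{k-1}$ are disjoint. Each $e_t$ equals $gv_i$ times the length of its stretch. Thus $\langle e\rangle\le g\max_iv_i\le\eta^2h/10$. With Step 2,
\[
\langle\hat y\rangle\le(1+\eta^2/5)(H+5\eta^2h)+\eta^2h/10\le(1+8\eta^2)V .
\]
Since $\hat y_t\ge\max(h,y_t)$, we conclude that
\begin{equation}\label{eq:deficit}
\langle(h-y)^+\rangle\le\langle\hat y-y\rangle\le8\eta^2V .
\end{equation}

\textbf{Step 4: The cost.} Define $\tilde y_t$ like $y_t$, with $\sqrt{w_i}$ in place of $v_i$. Then $\langle\tilde y\rangle=S$, and the average in the lemma equals $\langle\tilde y^2\rangle/2$. We have $y_t/(1+\eta)\le\tilde y_t\le y_t\le(1+2\eta)h$. It follows that $|\tilde y_t-h|\le(h-y_t)^+ +2\eta h$. Using \eqref{eq:deficit}, $V\le1.1S$ and $h\le1.122S$, we get
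\begin{align*}
\langle\tilde y^2\rangle-S^2&\le\langle(\tilde y-h)^2\rangle\\
&\le2h\langle(h-y)^+\rangle+8\eta^2h^2\le30\eta^2S^2 .
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:weights}]
Let $\nu_0$ be a limit point of $\nu_\varepsilon$ as $\varepsilon\to0$. It is invariant for the chain without deviations. By Lemma~\ref{lem:select}, it is supported on states with $r(\mathbf a)\ge r^*$. These states have no straggler, so that chain is deterministic on them. Thus $\nu_0$ is a mixture of the orbits in Lemma~\ref{lem:orbit}, and satisfies the same bound.

It remains to account for the part of each age above $gP_K$. In each frame, a given straggler wins with probability at least $(3K+4)^{-N}$, whatever $\varepsilon$ is. So the spells that a source spends as a straggler are dominated by independent geometric variables with a fixed parameter. A spell of length $Z$ adds at most $Z^2$ to the sum of these excess ages. By Lemma~\ref{lem:select}, the rate at which spells begin tends to zero with $\varepsilon$. Their long-run contribution therefore tends to zero.

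For small $\varepsilon$, we can thus apply \eqref{eq:convert} with $\gamma=1+31\eta^2$, $\ell_-=1$ and $\ell_+=1+(3K+3)/M$. The set $\mathcal N(S_0,R,W)$ is finite, so one threshold on $\varepsilon$ serves all its networks.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For large $C$, the lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, take $\eta=x^{1/3}/10$. Then $g=O(\eta^{-3}\ln(2W))$, so the assumption on $S_0$ implies that of Theorem~\ref{thm:weights}. Finally, $(3K+3)/M=O(x/\eta)=O(x^{2/3})$.
\end{IEEEproof}

Theorem~\ref{thm:weights} concerns the long-run cost only. The required $\varepsilon$ may be extremely small and the transient extremely long, so we do not propose Algorithm~\ref{alg:weights} for deployment.

\section{Numerical Results}\label{sec:num}
We evaluate the bound of Theorem~\ref{thm:ladder} at $M=10^4$, the value used in \cite{fresh}. No simulation is involved. With $N_{\min}=2$ and $\eta=1/8$, the deadlines are
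\[
1,3,5,\dots,15,17,20,23,26,30,\dots,820,923,1039,\dots
\]
For $N_{\max}=1000$ we have $K=41$. One fixed timer table is then within $1.3\%$ of the centralized optimum for every symmetric network with $2$ to $1000$ sources. For $N_{\max}=10^6$ we have $K\le100$, and the guarantee is $2.5\%$. For comparison, the simulations of Fresh-CSMA in \cite{fresh} report a backoff overhead of $2$--$3\%$ and a collision probability of about $1.5\%$.

\section{Conclusion}
We determined the order of the AoI loss of CSMA when each timer uses only the source's weight and its age in frames. In large networks whose size is known within a factor $R\in[2,e^M]$, this loss is $(\ln R/M)^{2/3}$. Telling apart sizes that differ by a factor $1+\eta$ takes about $\ln R/\eta$ minislots, and the remaining uncertainty costs $\eta^2$. Open questions include whether a rule for unequal weights can attain this order in polynomial time, whether the exponent changes with channel errors, and whether one local rule can have a bounded ratio for all network sizes.

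\end{document}
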